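\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Price of Local Descent: Tight Worst-Case Complexity of DINO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed Newton-type method DINO converges for all values of its hyper-parameters $\theta$ and $\phi$. We determine how slowly. For $L$-Lipschitz local gradients, $\phi\le L/4$ and exact or sufficiently accurate sub-problem solutions, its worst-case complexity is that of gradient descent multiplied by $\Theta\big((L+1/\theta)^2/\phi^2\big)$. This holds for non-convex problems at small tolerances and under the Polyak--Lojasiewicz (PL) inequality at large condition number $\kappa$, with constants depending only on the Armijo parameter. The lower bound is attained by strongly convex quadratics in at most three variables, split among boundedly many workers whose own functions may be non-convex. Tuning cannot remove the loss: hyper-parameters that give a $\kappa$-free rate on identical quadratics force $\Omega(\kappa^3)$ iterations on some other quadratic instance. A different local sub-problem has a $\kappa$-free rate on identical quadratics together with the worst case of gradient descent. Its trade-off is optimal, up to constants, among memoryless local rules that respect rotations and scaling of the gradient.
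\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{f(w)=\frac1m\sum_{i=1}^m f_i(w)\Big\},
\end{equation}
where $f_i$ is stored on worker $i$ and a driver coordinates the $m$ workers. In the method DINO of Crane and Roosta \cite{dino}, each worker combines its own Hessian with the global gradient in a least-squares problem, regularized by a parameter $\phi$. A linear constraint with parameter $\theta$ makes the solution a descent direction for $f$. The driver averages the solutions and performs a line search.

When the local gradients are $L$-Lipschitz, \cite{dino} proves sub-linear convergence for all $\theta,\phi>0$, and linear convergence under the PL inequality. For exact updates and $\phi\le L$, those bounds exceed the bounds for gradient descent by a factor of order $(L/\phi)^2(1+1/(\theta\phi))^2$. This factor is enormous for the small hyper-parameters recommended there, and the trade-off between $\theta$ and $\phi$ is left as an open question. We show that, for $\phi\le L/4$, the true factor is of order
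\begin{equation}\label{eq:Gamma}
\Gamma=\Big(\frac{L}{\phi}+\frac{1}{\theta\phi}\Big)^2 .
\end{equation}

\subsection*{Related Work}
DINO follows DANE \cite{dane}, GIANT \cite{giant} and, most closely, DINGO \cite{dingo}. We know of no earlier sharpening of its complexity, and of no lower bound that involves its hyper-parameters. General lower bounds are available for distributed convex problems \cite{as}, for stationary points \cite{carmon} and under the PL inequality \cite{yue,bai}. They do not exceed the complexity of gradient descent, so they cannot detect $\Gamma$.

Closer in spirit are the slow examples for Newton-type methods of Cartis, Gould and Toint \cite{cgt}, and the tight rate of de Klerk, Glineur and Taylor \cite{dgt} for line search along directions at a given angle to the gradient. Theorem~\ref{thm:planted} uses both ideas: prescribing derivatives at the iterates, and measuring progress by an angle. Our main examples have no such freedom, as their Hessians are constant and DINO must generate the poor directions itself. Two of them adapt the classical zigzag of steepest descent \cite{akaike}. The third rests on a rotation created by the descent constraints.

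On the positive side, Lim and Roosta \cite{lim} give a single-machine Newton-type method that matches gradient descent on strongly convex problems. Yuan and Li \cite{yuan} obtain rates governed by a known bound on Hessian dissimilarity, and \cite{agafonov} develops parameter-free methods with inexact Hessians. Our alternative sub-problem selects its regularization by a relative residual, an idea we take from Hanke \cite{hanke}. Its purpose is to locate the limits of averaging local directions, and we claim no optimality outside that class.

\begin{table}[t]
\caption{Comparison for $\phi\le L/4$, $\eta\le1/2$ and exact updates. The factor multiplies both $L\Delta/\epsilon^2$ (non-convex) and $\kappa\log(\Delta/\epsilon)$ (PL). The last column counts iterations when all workers hold the same strongly convex quadratic; its lower bound assumes that $\phi/\mu$ is large.}\label{tab}
\centering\small
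\begin{tabular}{@{}lcc@{}}
\toprule
& Worst-Case Factor & Identical Quadratics\\
\midrule
DINO, bound of \cite{dino} & $O\big((L/\phi)^2(1+1/(\theta\phi))^2\big)$ & --\\
DINO, this paper & $\Theta\big((L/\phi+1/(\theta\phi))^2\big)$ & $\Omega\big((\phi/\mu)\log(\Delta/\epsilon)\big)$\\
Residual rule \eqref{eq:residual}, backtracking & $\Theta(\eta^{-2})$ & $O\big(\log(\kappa\Delta/\epsilon)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Contributions}
Table~\ref{tab} gives an overview. Constants may depend on the Armijo parameter.
\begin{enumerate}
\item We prove matching upper and lower bounds with the factor $\Gamma$, for all $\theta>0$ and $\phi\le L/4$ and all sufficiently large $\kappa$ (Theorems~\ref{thm:upper} and~\ref{thm:main}). When $\theta\le1/L$, this improves \cite{dino} by a factor of order $L^2/\phi^2$. The hard instances are quadratic, so neither strong convexity of $f$ nor higher-order smoothness permits a further gain. For small $\theta\phi$, a slowdown of order $(\theta\phi)^{-2}$ occurs from an open set of initial points and for \emph{every} monotone step-size rule (Theorem~\ref{thm:spiral}).
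\item We show that, for large $\kappa$, no tuning is both fast and robust. If DINO has linear rate better than $e^{-1/N}$ on single-worker quadratics, then it needs $\Omega(\kappa^3/N^2)$ iterations on some quadratic instance (Corollary~\ref{cor:tuning}).
\item The bound on the tolerance $\varepsilon^{(2)}$ required in \cite{dino} cannot be doubled without losing every uniform rate (Corollary~\ref{cor:tolerance}).
\item A local rule, as defined in Section~\ref{sec:derivation}, that shrinks the gradient by $\eta\le1/2$ per iteration on identical quadratics must have worst-case factor $\Omega(\eta^{-2})$ when $d\ge3$. We give a rule that attains this bound (Corollary~\ref{cor:frontier} and Theorem~\ref{thm:residual}).
\end{enumerate}

\subsection*{Notation and Definitions}
Norms are Euclidean or spectral, and $\|v\|_M^2=\ip{v}{Mv}$. We write $g_t=\nabla f(w_t)$, $f^*=\min f$, $\Delta=f(w_0)-f^*$ and $K=1+L^2/\phi^2$. As in \cite{dino}, the PL inequality is
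\begin{equation}\label{eq:PL}
\mu\,(f(w)-f^*)\le\|\nabla f(w)\|^2\quad\text{for all }w,
\end{equation}
and $\kappa=L/\mu$. A \emph{quadratic instance} has $f_i(w)=\frac12\ip{w}{H_iw}$ with symmetric $H_i$, $\|H_i\|\le L$ and $A=\frac1m\sum_iH_i\succeq\mu I$. Then $f^*=0$ and $\|\nabla f\|^2\ge2\mu f$, so \eqref{eq:PL} holds. The instance is \emph{$N$-slow} if, from some $w_0\ne0$, DINO with exact updates satisfies
\[
f(w_t)\ge e^{-t/N}f(w_0)\quad\text{for all }t\ge0 .
\]
Reaching $f(w_t)\le\epsilon$ then takes at least $N\log(\Delta/\epsilon)$ iterations.

\section{Derivation}\label{sec:derivation}

All methods in this paper iterate $w_{t+1}=w_t-\alpha_t\bar q_t$. Here $\bar q_t$ is the mean of the vectors $q$ returned by the workers, and worker $i$ computes its vector from $H=\nabla^2f_i(w_t)$ and $g=g_t\neq0$.

\subsection*{Update Direction}
Let $M=H^2+\phi^2I$. A DINO worker returns
\[
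q=v^{(1)}+\lambda v^{(2)},\qquad
\lambda=\frac{\max\{0,\ \theta\|g\|^2-\ip{v^{(1)}}{g}\}}{\ip{v^{(2)}}{g}},
\]
where $v^{(1)}$ and $v^{(2)}$ satisfy the following requirement from \cite{dino}.

\begin{condition}[Inexactness]\label{cond}
For tolerances $\varepsilon^{(1)},\varepsilon^{(2)}\in[0,1)$,
\[
\|Mv^{(1)}-Hg\|\le\varepsilon^{(1)}\|Hg\|,\qquad
\|Mv^{(2)}-g\|\le\varepsilon^{(2)}\|g\|,\qquad \ip{v^{(2)}}{g}>0 .
\]
\end{condition}

In all cases $\ip qg\ge\theta\|g\|^2$. With exact updates,
\begin{equation}\label{eq:exact}
q=M^{-1}(H+\lambda I)g,\quad \lambda=\frac{\max\{0,\theta\|g\|^2-a\}}{b},\quad
a=\ip{g}{M^{-1}Hg},\quad b=\ip{g}{M^{-1}g}.
\end{equation}
This is continuous in $H$, $g\ne0$ and $\theta\ge0$, and homogeneous in $g$. It scales the component of $g$ with eigenvalue $x$ by the \emph{multiplier} $(x+\lambda)/(x^2+\phi^2)$. We call the worker \emph{active} if $a\le\theta\|g\|^2$, in which case $\ip qg=\theta\|g\|^2$. A worker with $H\preceq0$ is always active.

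More generally, a \emph{local rule} is a map $q(H,g)$ such that $\ip{q(H,g)}{g}>0$ and
\[
q(UHU^T,\nu Ug)=\nu\,Uq(H,g)\quad\text{for all orthogonal $U$ and all }\nu>0 .
\]
One example is \eqref{eq:exact}. Another is the following \emph{residual rule}, with parameters $\eta\in(0,1)$ and $\phi>0$. Put $B=H$ if $H\succ0$, and $B=H+(\phi-\lambda_{\min}(H))I$ otherwise. Return
\begin{equation}\label{eq:residual}
q=(B+\sigma I)^{-1}g,\qquad\text{where $\sigma>0$ solves }\ \sigma\|q\|=\eta\|g\| .
\end{equation}
There is exactly one such $\sigma$, since $\sigma\|(B+\sigma I)^{-1}g\|$ increases from $0$ to $\|g\|$. Because $B\succ0$,
\begin{equation}\label{eq:cone}
\|Bq-g\|=\eta\|g\|,\qquad \ip qg\ge\sigma\|q\|^2=\eta\|q\|\|g\| .
\end{equation}
Thus DINO confines $q$ to a half-space, whereas the residual rule confines it to a cone.

\subsection*{Step-Size}
Fix $\rho\in(0,1)$. The Armijo test is $f(w_t-\alpha\bar q_t)\le f(w_t)-\rho\alpha\ip{\bar q_t}{g_t}$. We treat two line searches:
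\begin{itemize}
\item[(LS1)] the largest $\alpha>0$ that passes, as in the theory of \cite{dino};
\item[(LS2)] the largest $\alpha\in\{1,2^{-1},2^{-2},\dots\}$ that passes, as in its experiments but without truncation.
\end{itemize}
On a quadratic instance, $\alpha>0$ passes exactly when
\begin{equation}\label{eq:armijo}
\alpha\le2(1-\rho)\ip{\bar q_t}{g_t}/\ip{\bar q_t}{A\bar q_t}.
\end{equation}
With $\rho=0$, this describes the steps that do not increase $f$.

Dividing every $f_i$ by $\phi$ and replacing $(L,\mu,\theta,\phi)$ by $(L/\phi,\mu/\phi,\theta\phi,1)$ changes neither the iterates of DINO nor $\Gamma$, $K$ and $\kappa$. We may therefore take $\phi=1$ in proofs.

\section{Analysis}

\begin{assumption}[Smoothness]\label{ass}
Each $f_i$ is twice differentiable with $L$-Lipschitz gradient, and $f$ attains its minimum.
\end{assumption}

\subsection*{Upper Bound}
The gain over \cite{dino} comes from measuring all errors in the norm $\|\cdot\|_M$.

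\begin{theorem}[Upper Bound for DINO]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\phi\le L$, and let Condition~\ref{cond} hold with $\varepsilon^{(1)},\varepsilon^{(2)}\le1/(2\sqrt K)$. With either line search,
\[
f(w_{t+1})\le f(w_t)-\frac{\rho(1-\rho)}{36\,\Gamma L}\|g_t\|^2 .
\]
\end{theorem}

\begin{proof}
Consider one worker and normalize $\|g\|=1$. Then $b\ge1/(K\phi^2)$, and every vector $v$ satisfies
\[
\|v\|\le\|v\|_M/\phi,\qquad \|M^{-1}v\|_M\le\|v\|/\phi,\qquad |\ip vg|\le\sqrt b\,\|v\|_M .
\]
Since $\|M^{-1}Hg\|_M\le1$, Condition~\ref{cond} gives
\[
\|v^{(1)}\|_M\le1+\varepsilon^{(1)}L/\phi\le\tfrac32,\qquad
\|v^{(2)}-M^{-1}g\|_M\le\varepsilon^{(2)}/\phi\le\tfrac12\sqrt b .
\]
Hence $\|v^{(2)}\|_M\le\frac32\sqrt b$, $\ip{v^{(2)}}g\ge b/2$ and $\lambda\le(2\theta+3\sqrt b)/b$. It follows that
\[
\|q\|_M\le6+3\theta/\sqrt b\le6(1+\theta L).
\]
Averaging yields $\|\bar q_t\|\le6\theta\sqrt\Gamma\|g_t\|$ and $\ip{\bar q_t}{g_t}\ge\theta\|g_t\|^2$. By $L$-smoothness, every positive $\alpha\le\tau=(1-\rho)/(18\theta L\Gamma)$ passes the Armijo test. As $\theta L\Gamma\ge4L^2/\phi^2$, we have $\tau<1$. Both line searches therefore give $\alpha_t\ge\tau/2$, and $f$ decreases by at least $\rho\theta\tau\|g_t\|^2/2$.
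\end{proof}

\subsection*{Lower Bounds on Quadratics}
Without the descent constraint, $\bar q$ would be a symmetric linear function of $g$, so its circulation around any loop would vanish. The constraint destroys this property. We use this to keep the iterates circling, almost along a level set of $f$.

\begin{theorem}[Spiral]\label{thm:spiral}
There are absolute constants $c_0\in(0,1)$, $C_0$ and $m_0$ with the following property. If $\theta\phi\le c_0$, $\phi\le L/4$ and $\mu\le c_0L$, then there are a quadratic instance with $d=3$, $m=m_0$ and a non-empty open cone of initial points from which exact DINO satisfies
\[
f(w_{t+1})\ge\exp\big(-C_0\theta^2\phi^2/\kappa\big)f(w_t)\quad\text{for all }t,
\]
for any step-sizes $\alpha_t\ge0$ that never increase $f$.
\end{theorem}

\begin{proof}
Take $\phi=1$, so that $L\ge4$. We consider gradients $g=(1,y)$ with $y\in\R^2$, and put $r=\|y\|^2$. Write $q=(q_1,q_F)$ with $q_F\in\R^2$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and $R_s$ the rotation of $\R^3$ by the angle $s$ about the first axis. We design the instance at $\theta=0$ and then use continuity.

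\emph{Step 1: rotating workers.} Let
\[
E=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad H=-I+\xi E,\qquad g(s)=(1,\cos s,\sin s),
\]
with $0<\xi\le1/2$. Then $H\prec0$ and $\|H\|\le2$. At $\theta=0$, formula \eqref{eq:exact} has $\lambda=-a/b$. With primes denoting derivatives in $s$,
\[
G(s):=\ip{q(H,g(s))}{g'(s)}=\tfrac12(a'-ab'/b),
\qquad\text{so}\qquad
\int_0^{2\pi}G=-\frac12\int_0^{2\pi}(a+1)\frac{b'}{b}.
\]
We have $\|g\|^2=2$ and $M^{-1}=\frac12(I+\xi E)+O(\xi^2)$. Hence
\[
a+1=\tfrac12\ip{g}{M^{-1}(H+I)^2g}=\tfrac{\xi^2}{4}\|Eg\|^2+O(\xi^3),\qquad
\frac{b'}b=\tfrac\xi2\ip{g}{Eg}'+O(\xi^2).
\]
Here $\|Eg\|^2=\frac52+\frac12\cos2s+2\sin s$ and $\ip g{Eg}'=2\cos2s-2\sin s$. Their product has integral $-3\pi$. Therefore $\int_0^{2\pi}G=\frac{3\pi}{16}\xi^3+O(\xi^4)$, and we fix $\xi$ so that this is positive.

Take $n$ workers with Hessians $R_{s_j}^THR_{s_j}$, where $s_j=2\pi j/n$ for $j=1,\dots,n$. They are always active. Let $V(y)$ be the sum of their vectors $q_F$ at $\theta=0$. For $y=(\cos s,\sin s)$,
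\[
\tfrac1n\ip{V(y)}{Jy}=\tfrac1n\textstyle\sum_jG(s+s_j).
\]
These Riemann sums converge to the mean of $G$, uniformly in $s$. Fix $n\ge3$ for which they are positive for all $s$. Then fix $\omega\in(0,1/10]$ such that
\begin{equation}\label{eq:rotate}
\ip{V(y)}{Jy}>0\quad\text{on the annulus }\mathcal A=\{y:|r-1|\le2\omega\}.
\end{equation}
The symmetric matrix $\sum_jR_{s_j}^TER_{s_j}$ commutes with $R_{2\pi/n}$, so it has the form $\diag(x,z,z)$. Its first entry and its trace vanish, so it is zero. The $n$ Hessians thus sum to $-nI$.

\emph{Step 2: confining workers.} Let $D(x,z)=\diag(x,z,z)$. By \eqref{eq:exact}, an active worker with this Hessian returns
\begin{equation}\label{eq:radial}
q_F=\frac{z-x+\theta(1+r)(x^2+1)}{z^2+1+(x^2+1)r}\;y .
\end{equation}
For $X\ge3$, the workers $D(-1,X)$ and $D(X,-1)$ are active on $\mathcal A$. Indeed, $0.8\le r\le1.2$, so they have $a\le-\frac12+0.3r<0$ and $a\le0.3-\frac r2<0$, respectively. For $\theta\le1$, the coefficient in \eqref{eq:radial} has modulus at most $3$ on $\mathcal A$, because $|z-x|\le\frac12(z^2+1)+\frac12(x^2+1)$. At $\theta=0$, the pair $D(-1,3)$, $D(3,-1)$ has total coefficient
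\[
h(r)=\frac4{10+2r}-\frac4{2+10r},
\]
which has the sign of $r-1$. We add $k\ge n$ such pairs, with $k$ so large that
\begin{equation}\label{eq:confine}
\sign(r-1)\,\ip{V(y)+kh(r)y}{y}\ge10\quad\text{whenever }\omega\le|r-1|\le2\omega .
\end{equation}
We also add $2k-n+2$ workers with Hessian $-I$, each of which returns $\theta g$. The Hessians chosen so far do not depend on $L$, $\mu$ or $\theta$, and they sum to $-2I$.

\emph{Step 3: the mean Hessian.} Put $m=m_0=4k+4$, and add two last workers $D(-1,L)$ and $D(3+m\mu,-1)$. If $c_0\le1/(4m)$, all Hessians have norm at most $L$, and
\[
A=D(\mu,\ell),\qquad \ell=(L-3)/m\ge L/(4m)\ge\mu .
\]
The last two workers contribute nothing to \eqref{eq:rotate}, and at most $6r\le7.2$ in modulus to \eqref{eq:confine}. The other workers' outputs are uniformly continuous in $(y,\theta)\in\mathcal A\times[0,1]$. So there are absolute constants $\beta,C>0$ such that, for small enough $c_0$ and all $y\in\mathcal A$,
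\begin{equation}\label{eq:field}
\ip{\bar q}{g}=\theta\|g\|^2\le3\theta,\qquad \beta\le\|\bar q_F\|\le\|\bar q\|\le C,\qquad
\sign(r-1)\ip{\bar q_F}{y}\ge\beta\ \text{ if }|r-1|\ge\omega .
\end{equation}
The equality holds because all workers are active. It also bounds $\bar q_1$ in terms of $\bar q_F$.

\emph{Step 4: the iterates stay in the annulus.} Suppose that $g_t$ is a positive multiple of $(1,y)$ with $y\in\mathcal A$. By homogeneity, assume $g_t=(1,y)$. We have $\ip{\bar q}{A\bar q}\ge\ell\beta^2$, so a step that does not increase $f$ has $\hat\alpha:=\alpha_t\ell\le6\theta/\beta^2$. The next gradient is
\[
g_{t+1}=\big(1-\hat\alpha(\mu/\ell)\bar q_1,\ y-\hat\alpha\bar q_F\big).
\]
Both $\hat\alpha$ and $\mu/\ell$ are $O(c_0)$. For small $c_0$, therefore, $g_{t+1}$ is a positive multiple of some $(1,y^+)$, with
\[
\|y^+\|^2=r-2\hat\alpha\big(\ip{\bar q_F}{y}+O(c_0)\big),
\]
where the implied constants are absolute. By \eqref{eq:field}, for small $c_0$ the value of $r$ moves by at most $\omega$, and it does not move away from $1$ when $|r-1|\ge\omega$. Hence $y^+\in\mathcal A$.

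Finally, $f(w_t)=\frac12\ip{g_t}{A^{-1}g_t}\ge1/(2\mu)$, while any step along $\bar q$ decreases $f$ by at most $\ip{\bar q}{g_t}^2/(2\ip{\bar q}{A\bar q})\le9\theta^2/(2\ell\beta^2)$. The relative decrease is at most $36m\theta^2/(\beta^2\kappa)$, which is below $1/2$ for small $c_0$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the claim holds whenever $Aw_0$ is a positive multiple of $(1,y)$ with $y$ in the interior of $\mathcal A$.
\end{proof}

The term $L/\phi$ in \eqref{eq:Gamma} has a different source, namely a zigzag. For diagonal Hessians in $\R^2$, write the mean direction at $g=(1,s)$ as $\bar q=(P_1,sP_2)$. The mean multipliers $P_1,P_2$ are even in $s$.

\begin{lemma}[Zigzag]\label{lem:zigzag}
Let $S,\bar\ell>0$ and $\Lambda\ge1$. Consider quadratic instances with diagonal Hessians depending continuously on $\ell\in[\bar\ell/(4\Lambda),\bar\ell]$, and with $A=\diag(\mu,\ell)$. Suppose that, for all such $\ell$ and all $s\in[0,S]$,
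\begin{enumerate}
\item[(a)] $P_1,P_2>0$ and $z:=\mu P_1/(\ell P_2)\le\bar z\le\rho(1-\rho)/2$;
\item[(b)] $u:=s^2P_2/P_1$ is at least $2/\rho$ when $s=S$.
\end{enumerate}
Then one of the instances is $1/(6\bar z)$-slow under (LS1). The same is true under (LS2) if also
\begin{enumerate}
\item[(c)] $P\le P_2\le\Lambda P$ for a constant $P\ge4/\bar\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The step $\alpha^*=2/(\ell P_2(1+z))$ maps the gradient $(1,\pm s)$ to $\frac{1-z}{1+z}(1,\mp s)$. It multiplies $f$ by $(\frac{1-z}{1+z})^2\ge e^{-6\bar z}$. By symmetry and homogeneity, it suffices to find $(s,\ell)$ at which the line search selects $\alpha^*$.

We have $\ip{\bar q}g=P_1(1+u)$ and $\ip{\bar q}{A\bar q}=\ell P_1P_2(z+u)$. By \eqref{eq:armijo}, $\alpha^*$ is the largest passing step exactly when
\[
F(s,\ell):=\frac{z+u}{(1+z)(1+u)}=1-\rho .
\]
Now $F(0,\ell)\le z<1-\rho$ and $F(S,\ell)\ge1-z-1/u\ge1-\rho$. The intermediate value theorem settles (LS1).

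Under (c), $\alpha^*\ge4/(P\bar\ell)$ at the smallest $\ell$, and $\alpha^*\le2/(P\bar\ell)$ at the largest. Some $2^{-j}$ with $j\ge0$ lies between these two bounds. The Poincar\'e--Miranda theorem \cite{kulpa} states that two continuous functions on a rectangle have a common zero if the first has weakly opposite signs on one pair of opposite sides and the second on the other pair. Apply it to $F-(1-\rho)$ and $\alpha^*-2^{-j}$. At the common zero, (LS2) selects $\alpha^*$.
\end{proof}

\begin{lemma}[One Worker]\label{lem:one}
There is $c_1=c_1(\rho)>0$ such that, for all $\theta,\phi>0$, all $\mu\le c_1\min\{\phi,L\}$ and either line search, some quadratic instance with $m=1$ and $d=2$ is $(c_1\min\{\phi,L\}/\mu)$-slow.
\end{lemma}

\begin{proof}
Take $\bar\ell=\min\{\phi,L\}$, $\Lambda=4$, $S^2=4/\rho$ and $H=\diag(\mu,\ell)$. For small $c_1$ we have $\mu\le\ell\le\phi$, so
\[
0<\frac{P_1}{P_2}=\frac{\mu+\lambda}{\ell+\lambda}\cdot\frac{\ell^2+\phi^2}{\mu^2+\phi^2}\le2 .
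\]
Thus (a) and (b) hold with $\bar z=32\mu/\bar\ell$, which settles (LS1).

For (LS2), first let $\theta\bar\ell\ge8$. The number $\ip qg/\|g\|^2\ge\theta\ge8/\phi$ is a weighted mean of $P_1$ and $P_2$, and both are at most $(\phi+\lambda)/\phi^2$. So $\lambda\ge7\phi$. Consequently the weighted mean equals $\theta$, and $P_1/P_2\ge1/2$. This gives (c) with $P=\theta/2$. If instead $\theta\bar\ell<8$, start on the first axis. Then $q=\max\{\theta,\mu/(\mu^2+\phi^2)\}g$, and a step with $\alpha\le1$ multiplies $w_t$ by at least $1-8\mu/\bar\ell$.
\end{proof}

\begin{theorem}[Lower Bound for DINO]\label{thm:main}
There are $c>0$ and $\bar m$, depending only on $\rho$, such that for all $\theta>0$, $\phi\le L/4$, $\mu\le cL$ and either line search, some quadratic instance with $d\le3$ and $m\le\bar m$ is $c\,\Gamma\kappa$-slow.
\end{theorem}

\begin{proof}
Take $\phi=1$, so that $\Gamma=(L+1/\theta)^2$. Let $C\ge2$ be sufficiently large in terms of $\rho$, and let $c$ be sufficiently small in terms of $C$ and $\rho$.

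\emph{Case 1: $L\ge C$ and $\theta L\ge C$.} Here $\Gamma\le4L^2$. Put
\[
m=\lceil20/\rho\rceil,\quad x=L/m,\quad k=1+x^2,\quad S^2=m/k,\quad\bar\ell=L/(2m),\quad\Lambda=12m^3 .
\]
Give $m-1$ workers the Hessian $\diag(-x,0)$. Give the last worker $\diag(X,m\ell)$, where $X=(m-1)x+m\mu$. Then $A=\diag(\mu,\ell)$. Our choice of constants ensures $X\in[L/2,L]$, $\mu\le\ell$, $S\le1$, $k\le L^2$ and $\theta x\ge m+1$.

The first $m-1$ workers are active, with multipliers $(\lambda-x)/k$ and $\lambda$. For $s\in[0,S]$,
\[
\lambda=\frac{\theta(1+s^2)k+x}{1+ks^2}\in\Big[\frac{\theta k}{m+1},\,3\theta k\Big].
\]
In particular $\lambda>x$, so both multipliers are positive. The last worker has eigenvalues in $(0,X]$, so its own value of $\lambda$ is at most $\theta(X^2+1)$. Its multipliers are positive, and are at most $2\theta$ and $3\theta L^2$, respectively. Therefore
\[
0<P_1\le3\theta,\qquad P:=\frac{\theta L^2}{4m^3}\le\frac\lambda2\le P_2\le3\theta L^2=\Lambda P .
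\]
As $P\bar\ell=\theta L^3/(8m^4)\ge4$, condition (c) of Lemma~\ref{lem:zigzag} holds. Condition (a) holds with $\bar z=12\Lambda\theta\mu/(P\bar\ell)$, which is $\mu/L^3$ times a constant depending on $\rho$. Moreover $P_1\le\lambda/k+2\theta/m\le5\lambda/k$, so $u\ge m/10\ge2/\rho$ at $s=S$. This is (b). We obtain an $\Omega(L^2\kappa)$-slow instance.

\emph{Case 2: $\theta L<C$ and $\theta\le c_0$.} Here $\Gamma\le(C+1)^2/\theta^2$, and Theorem~\ref{thm:spiral} applies.

\emph{Case 3: neither of the above.} Either $\theta L\ge C>L$, or $\theta L<C$ and $\theta>c_0$. In both situations $L\le C/c_0$ and $1/\theta\le1/c_0$. So $L$ and $\Gamma$ are bounded in terms of $\rho$, and the $(c_1\kappa/L)$-slow instance of Lemma~\ref{lem:one} suffices.
\end{proof}

\begin{corollary}[Complexity of DINO]\label{cor:complexity}
Let $\phi\le L/4$, and take the assumptions and tolerances of Theorem~\ref{thm:upper}. With either line search, the worst-case number of iterations, over all $m$ and $d$, is
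\begin{enumerate}
\item[(i)] $\Theta(\Gamma L\Delta/\epsilon^2)$ to reach $\|g_t\|\le\epsilon$, if $\epsilon^2\le cL\Delta/2$;
\item[(ii)] $\Theta(\Gamma\kappa\log(\Delta/\epsilon))$ to reach $f(w_t)-f^*\le\epsilon$ under \eqref{eq:PL}, if $\kappa\ge1/c$ and $\epsilon\le\Delta/2$.
\end{enumerate}
The implied constants depend only on $\rho$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds, by summation for (i) and by \eqref{eq:PL} for (ii). Exact updates satisfy Condition~\ref{cond}, and by homogeneity we may scale $w_0$ so that $f(w_0)=\Delta$. Theorem~\ref{thm:main} then gives (ii). For (i), apply it with $\mu=2\epsilon^2/\Delta$. For all $t\le c\Gamma\kappa$, we get $\|g_t\|^2\ge2\mu\Delta/e>\epsilon^2$.
\end{proof}

So the worst case improves with $\theta$ until $\theta$ is of order $1/L$, and thereafter depends only on $L/\phi$. Increasing $\phi$ buys robustness, but Lemma~\ref{lem:one} shows that it costs speed on the easiest problems.

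\begin{corollary}[No Tuning Is Both Fast and Robust]\label{cor:tuning}
There is $c_2=c_2(\rho)>0$ with the following property. Let $\kappa\ge1/c_2$ and $N\ge1$, and fix either line search. For any $\theta,\phi>0$, even if chosen with knowledge of $L$ and $\mu$, either some single-worker quadratic instance is $N$-slow, or some quadratic instance with $d\le3$ and $m\le\bar m$ is $(c_2\kappa^3/N^2)$-slow.
\end{corollary}

\begin{proof}
If $c_1\min\{\phi,L\}\ge N\mu$, use Lemma~\ref{lem:one}. Suppose not. If $\phi\le L/4$, then $\Gamma\ge(L/\phi)^2\ge(c_1\kappa/N)^2$, and we use Theorem~\ref{thm:main}. If $\phi>L/4$, then $\kappa<4N/c_1$, so $\kappa^3/N^2=O(\kappa)$, and Lemma~\ref{lem:one} supplies a $(c_1\kappa/4)$-slow instance.
\end{proof}

\subsection*{Lower Bounds for All Local Rules}
Outside the quadratic class, a single poor answer of a local rule can be replayed at every iteration.

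\begin{theorem}[Replaying an Angle]\label{thm:planted}
Let $d\ge3$. Suppose that a local rule returns a vector at angle $\psi\in(0,\pi/2)$ to $g$, for some $g$ and some $H$ with $\|H\|<L$. Let $\kappa\ge2$ and $\kappa\tan^2\psi\ge8$. For every $T$ and either line search, there is a $C^\infty$ function $f=f_1=\dots=f_m$ satisfying Assumption~\ref{ass} and \eqref{eq:PL}, with $f^*=0$, and an initial point for which
\[
f(w_t)\ge\exp\Big(-\frac{16t}{\kappa\tan^2\psi}\Big)f(w_0)>0,\qquad\|g_t\|^2\ge2\mu f(w_t)\qquad(0\le t\le T).
\]
\end{theorem}

\begin{proof}
Let $A=\diag(\mu,L/2,\dots,L/2)$, $Q(w)=\frac12\ip w{Aw}$ and $w_0=e_1$. We first run the method on $Q$, but supply it with false Hessians. Given $g_t=Aw_t$, choose a unit vector $u_t$ orthogonal to $e_1$ and $g_t$. There is an orthogonal conjugate $H_t$ of $H$ for which $q(H_t,g_t)$ points along
\[
v_t=\cos\psi\;g_t/\|g_t\|+\sin\psi\;u_t .
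\]
Since $Au_t=\frac L2u_t$, we have $\ip{v_t}{Av_t}\ge\frac L2\sin^2\psi$. A step that decreases $Q$ thus has length at most $4\cos\psi\,\|g_t\|/(L\sin^2\psi)$. It multiplies the first coordinate of $w_t$ by at least $1-4/(\kappa\tan^2\psi)\ge1/2$. This proves the stated inequalities for $Q$. The points $w_0,\dots,w_T$ are distinct and non-zero.

We now make the false Hessians true. Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\zeta,r\in(0,1)$, define
\[
f(w)=Q(w)+\frac12\sum_{t=0}^T\chi\Big(\zeta\log\frac{\|w-w_t\|}{r}\Big)\ip{w-w_t}{(H_t-A)(w-w_t)},
\]
with $\chi(-\infty)=1$. For small $r$, the added terms are supported in disjoint balls that avoid the origin. At $w_t$, the function $f$ has the value and gradient of $Q$, and Hessian $H_t$. In the ball around $w_t$,
\[
\nabla^2f=(1-\chi)A+\chi H_t+O(\zeta L),
\]
uniformly in $r$. Fix $\zeta$ so small that $\|\nabla^2f\|\le L$. As $r\to0$, both $f-Q$ and its gradient tend to zero uniformly. At the centres, $\|\nabla Q\|^2\ge2\mu Q>0$. Hence $f^*=0$ and \eqref{eq:PL} holds for small $r$.

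It remains to check that the step-sizes do not change. Under (LS2) there are finitely many trial points. For small $r$, each is a centre or lies outside all the balls, so $f=Q$ there. Under (LS1), consider the left side of the Armijo test minus its right side. For $Q$, it vanishes at $\alpha_t$ and has derivative bounded below by a positive number on $[\alpha_t,\infty)$. Both facts persist for $f$ when $r$ is small, so $\alpha_t$ is still the largest passing step.
\end{proof}

This bound has explicit constants. For exact DINO with $\phi<L$ and $2\theta\phi<1$, take $H=\diag(\phi,-\phi,0)$ and $g=(\cos s,\sin s,0)$ with $\cos2s=2\theta\phi$. Then $\lambda=0$ and $\cos\psi=2\theta\phi$. The values $\theta=10^{-4}$ and $\phi=10^{-6}$ used in \cite{dino} give $\tan^2\psi\approx2.5\times10^{19}$.

The convergence theorem of \cite{dino} assumes $\varepsilon^{(2)}<1/\sqrt K$. The next threshold, familiar from the Kantorovich inequality, is less than twice as large.

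\begin{corollary}[Limit on Inexactness]\label{cor:tolerance}
Let $2\sqrt K/(1+K)<\varepsilon^{(2)}<1$ and $\kappa\ge2$. For every $\theta>0$, every $T$ and either line search, there are a problem satisfying Assumption~\ref{ass} and \eqref{eq:PL}, and a run of DINO obeying Condition~\ref{cond} with $\varepsilon^{(1)}=0$, such that $f(w_T)-f^*\ge\Delta/2>0$.
\end{corollary}

\begin{proof}
Take $\phi=1$. Choose $x\in(0,L)$ such that $k=1+x^2$ satisfies $2\sqrt k/(1+k)<\varepsilon^{(2)}$. Let
\[
H=\diag(-x,0,0),\qquad g=(\sqrt k,1,0),\qquad v=\tfrac{k-1}{k+1}\,(1/\sqrt k,-1,0).
\]
Then $\ip vg=0$ and $\|Mv-g\|=\frac{2\sqrt k}{1+k}\|g\|$. So $v^{(2)}=v+\zeta g$ is admissible for small $\zeta>0$. The exact $v^{(1)}$ has $\ip{v^{(1)}}g<0$, and hence $\ip qg=\theta\|g\|^2$. As $\zeta\to0$, we have $\lambda\to\infty$ and $\|q\|\to\infty$, so $\psi\to\pi/2$. The proof of Theorem~\ref{thm:planted} uses only rotated and rescaled copies of this one answer, and all of them obey Condition~\ref{cond}.
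\end{proof}

\begin{corollary}[Price of Newton-Like Behaviour]\label{cor:frontier}
Let $d\ge3$, $0<\eta\le1/2$ and $\kappa\ge4$, and fix either line search. Suppose that a local rule achieves $\|g_1\|\le\eta\|g_0\|$ from every initial point whenever all workers hold the same strongly convex quadratic with $\|H\|\le L$. Then, under Assumption~\ref{ass} and \eqref{eq:PL}, it needs at least $\frac{\kappa}{32\eta^2}\log(\Delta/\epsilon)$ iterations in the worst case to reach $f(w_t)-f^*\le\epsilon$.
\end{corollary}

\begin{proof}
Take $H=\diag(\zeta,L/2,\dots,L/2)$ and $g_0=(\nu,\sqrt{1-\nu^2},0,\dots,0)$, with $\eta<\nu<1$. The step $s=w_0-w_1$ satisfies $\|g_0-Hs\|\le\eta$. Its first coordinate is therefore at least $(\nu-\eta)/\zeta$, and its remaining part has norm at most $4/L$. Thus $\cos\psi\to\nu$ as $\zeta\to0$. For $\nu$ close to $\eta$ and small $\zeta$, we get $\tan^2\psi\ge1/(2\eta^2)$. Now apply Theorem~\ref{thm:planted}.
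\end{proof}

The argument of Corollary~\ref{cor:complexity}(i) turns this into $\Omega(L\Delta/(\eta\epsilon)^2)$ iterations to reach $\|g_t\|\le\epsilon$, when $\epsilon^2\le L\Delta/8$. The residual rule attains both bounds.

\begin{theorem}[Convergence of the Residual Rule]\label{thm:residual}
Let Assumption~\ref{ass} hold, and use \eqref{eq:residual} with (LS2) and $\rho,\eta\le1/2$. Put
\[
\delta=\phi+2\sup_{i,w,w'}\|\nabla^2f_i(w)-\nabla^2f(w')\|\le\phi+4L .
\]
\begin{enumerate}
\item[(i)] If all workers hold the same strongly convex quadratic, then $\|g_{t+1}\|=\eta\|g_t\|$.
\item[(ii)] If $\|g_t\|>\epsilon$ for all $t\le T$, then $T\le\frac{6\delta\Delta}{\rho\eta^2\epsilon^2}+8\log\frac{\|g_0\|}{\epsilon}$.
\item[(iii)] If \eqref{eq:PL} holds and $f(w_T)-f^*>\epsilon$, then $T\le\frac{6\delta}{\rho\eta^2\mu}\log\frac\Delta\epsilon+4\log\frac{2\kappa\Delta}{\epsilon}$.
\end{enumerate}
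\end{theorem}

\begin{proof}
In (i), $B=A$ and $\ip q{Aq}\le\ip qg$. The unit step passes by \eqref{eq:armijo}, and \eqref{eq:cone} gives the claim.

In general, let $\delta_0$ be the supremum in the statement. No local Hessian has an eigenvalue below $-\delta_0$, since $f$ would then be strongly concave along a line and so unbounded below. Hence every worker's matrix $B$ satisfies $\|B-\nabla^2f(w)\|\le\delta$ for all $w$.

Fix $t$, let $q_i$ be the workers' vectors, and put $\gamma=\ip{\bar q_t}{g_t}$ and $x=\delta\gamma/(\eta\|g_t\|)^2$. By \eqref{eq:cone}, $\|\bar q_t\|\le\frac1m\sum_i\|q_i\|\le\gamma/(\eta\|g_t\|)$. Consequently, for all $w$,
\[
\|\nabla^2f(w)\bar q_t-g_t\|\le\eta(1+x)\|g_t\|,\qquad \ip{\bar q_t}{\nabla^2f(w)\bar q_t}\le(2+x)\gamma .
\]
By the second inequality, every positive $\alpha\le1/(2+x)$ passes the Armijo test. So $1\le4\alpha_t+2\alpha_tx$. By the first and the mean value inequality,
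\[
\|g_{t+1}\|\le\big(1-\alpha_t+\alpha_t\eta(1+x)\big)\|g_t\|\le e^{(\alpha_tx-\alpha_t)/2}\|g_t\| .
\]
Together these give $1\le6\alpha_tx+8\log(\|g_t\|/\|g_{t+1}\|)$. Since $\rho\alpha_t\gamma\le f(w_t)-f(w_{t+1})$, summation yields
\[
T\le\frac{6\delta}{\rho\eta^2}\sum_{t<T}\frac{f(w_t)-f(w_{t+1})}{\|g_t\|^2}+8\log\frac{\|g_0\|}{\|g_T\|}.
\]
This proves (ii). Under \eqref{eq:PL}, the inequality $1-y\le-\log y$ bounds the sum by $\mu^{-1}\log(\Delta/\epsilon)$. Also $\|g_0\|^2\le2L\Delta$ and $\|g_T\|^2\ge\mu\epsilon$, which proves (iii).
\end{proof}

Take $\eta=1/2$ and any $\phi\le L$. The residual rule then has $f(w_t)\le\kappa4^{-t}f(w_0)$ on identical quadratics, and needs $O(\kappa\log(\Delta/\epsilon))$ iterations under \eqref{eq:PL} for $\epsilon\le\Delta/2$. By Corollary~\ref{cor:tuning} with $N=1$, for large $\kappa$ any tuning of DINO with the first property needs $\Omega(\kappa^3\log(\Delta/\epsilon))$ iterations in the worst case. The two methods have the same communication pattern.

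\section{Conclusion and Future Work}
For $\phi\le L/4$ and accurate sub-problem solutions, the guarantees of DINO can be sharpened to the factor $\Gamma$ and no further, even on strongly convex quadratics. The conflict between speed and robustness is due to its particular sub-problem, as the residual rule also averages local directions and loses only a constant factor.

Three questions remain. First, our multi-worker examples use indefinite local Hessians, and the sharp factor for convex $f_i$ may be smaller. Second, the constants of Theorem~\ref{thm:spiral} come from compactness, and we have not studied how often the spiral appears on real data. Third, the residual rule requires a smallest eigenvalue and a scalar search over linear systems, both of which we assumed exact. An inexact version would be needed for large $d$.

\end{document}
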